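# An $O(n^{0.323})$-Approximation Algorithm for Directed Sparsest Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized $O(n^{0.323})$-approximation algorithm for the Sparsest Cut Problem on directed graphs with $n$ nodes and arbitrary capacities and demands. The guarantee holds relative to the maximum concurrent flow, so it also bounds the flow-cut gap. The same ratio follows for Minimum Multicut. This improves polynomially on the $n^{1/3+o(1)}$ bound of Bodwin and Samborska. The main new tool is a rounding step that spreads the cutting probability over a topological order by a random multiplicative cascade.

**Keywords:** approximation algorithms, directed graphs, sparsest cut, multicut, flow-cut gap.

## 1 Introduction

Let $G=(V,E)$ be a directed graph on $n$ nodes with positive edge capacities $c(e)$, and let $(s_1,t_1),\dots,(s_k,t_k)$ be pairs of distinct nodes with positive demands $\mathrm{dem}(i)$. We assume that $G$ has an $s_i$-$t_i$ path for every $i$, and discard any other pairs. A set $C\subseteq E$ *separates* pair $i$ if it meets every $s_i$-$t_i$ path. Write $c(C)$ for the capacity of $C$ and $\mathrm{dem}(C)$ for the demand that it separates. The *Sparsest Cut Problem* is to minimize the *sparsity* $c(C)/\mathrm{dem}(C)$. The *Minimum Multicut Problem* is to separate all pairs at minimum capacity.

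In undirected graphs both problems have logarithmic flow-cut gaps, by a line of work that began with Leighton and Rao [LR99]. For directed multicut, Cheriyan, Karloff and Rabani [CKR01] obtained the ratio $O(\sqrt{n\log n})$, and Gupta [Gup03] lowered it to $O(\sqrt n)$. Hajiaghayi and Räcke [HR06] proved the ratio $O(\sqrt n)$ for directed sparsest cut. Agarwal, Alon and Charikar [AAC07] reached $\tilde O(n^{11/23})$ for both problems. The best published bound that we know of is $n^{1/3+o(1)}$, due to Bodwin and Samborska [BS26]. All of these algorithms round the dual of a flow problem. Chuzhoy and Khanna [CK09] showed that such a rounding must lose a factor $\tilde\Omega(n^{1/7})$ on some instances.

In this paper we lower the exponent to $0.323$ for both problems. The algorithm is randomized, and the improvement is asymptotic, since the hidden constant is very large. We distinguish distant pairs by the number $M$ of nodes that lie between them. If $M$ is large, a small sample of nodes contains one that can take responsibility for the pair. If $M$ is small, a single random cut, chosen without looking at the pairs, separates all of them at once. It loses a factor of about $M^{4/5}n^{0.017}$. The two methods balance near $M=n^{0.3826}$.

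Several ingredients come from earlier work. Charging a level cut only to the part of the graph where it is needed goes back to [CKR01, Gup03]. Grouping nodes by their relation to random pivots is taken from the shortcut and hopset algorithms of [Fin18, JLS19, CFR20], and labeling a node by the first element of a ball in a random order from Cohen [Coh97]. We use the low-diameter decomposition of [BNW22], applied at several scales to order the nodes (compare [Fil25]). Multiplicative cascades are classical in probability [KP76]. The final passage to a sparse cut is that of [HR06], and it was shown in [AAC07] that multicut rounding extends to sparsest cut at a logarithmic loss.

## 2 The algorithm

We start with the relaxation. Let $P_i$ be the set of $s_i$-$t_i$ paths. The maximum concurrent flow is the value of

$$
\begin{array}{lll}
\text{maximize} & \alpha & \\
\text{subject to} & \sum_{P\in P_i} f_P\ \ge\ \alpha\cdot\mathrm{dem}(i) & \forall i\\
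& \sum_{P\ni e} f_P\ \le\ c(e) & \forall e\in E\\
& f\ge 0 &
\end{array}\tag{LP 1}
$$

Its dual can be solved in polynomial time:

$$
\begin{array}{lll}
\text{minimize} & \sum_e c(e)x(e) & \\
\text{subject to} & \sum_{e\in P}x(e)\ \ge\ y_i & \forall i,\ \forall P\in P_i\\
& \sum_i \mathrm{dem}(i)\,y_i=1 & \\
& x,y\ge 0 &
\end{array}\tag{LP 2}
$$

All flow of the pairs separated by $C$ crosses $C$, so the common optimum $\phi$ is at most the sparsity of any cut.

**Theorem 1** *There is a randomized algorithm with polynomial expected running time that computes a cut of sparsity $O(n^{0.323})\cdot\phi$, where $\phi$ is the optimal value of LP 2.*

We merge parallel edges, so $|E|\le n^2$. For a length assignment $x:E\to\mathbb R_{\ge0}$, let $d(u,v)$ be the distance from $u$ to $v$. Distances always refer to $G$ before any deletions. A random set $X\subseteq E$ has *load* $L$ if $\Pr[e\in X]\le L\,x(e)$ for every edge $e$. Loads add under unions. Deleting all edges longer than $\lambda$ has load $1/\lambda$. So does deleting the edges that leave a ball $\{v:d(p,v)\le r\}$, if $r$ is uniform in an interval of length $\lambda$.

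Fix the constants
$$\theta=0.32295,\qquad h=10^5 .$$
Most of the work goes into the following statement, which involves neither capacities nor demands.

**Lemma 2** *There are a constant $K$ and a randomized polynomial time algorithm that, given $G$, $x$ and $\lambda>0$, outputs a set $X$ of load $Kn^\theta/\lambda$ with the following property. Whenever $G-X$ has a path from $u$ to $v$, we have $d(u,v)\le\lambda$.*

The proof is by induction on $n$ and uses Lemmas 3 to 6. The notation $\tilde O$ hides powers of $\log n$ and constants that do not depend on $K$. *With high probability* means with probability $1-O(n^{-8})$. Bounds on loads are unconditional. We treat real random variables as exact; sampling errors of size $n^{-8}$ would be absorbed by the last step in the proof of Lemma 2.

The *span* of a path is the largest $d(u,v)$ such that $u$ precedes $v$ on it. A path from $s$ to $t$ is *$\lambda$-tight* if $d(s,t)>\lambda$ and its span is at most $2\lambda$. We will use the following fact repeatedly.

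> $(*)$ Let $P$ have span greater than $\lambda$ and no edge longer than $\lambda$. Then the shortest prefix of $P$ with span greater than $\lambda$ has span at most $2\lambda$. It contains a $\lambda$-tight subpath that starts within distance $\lambda$ of the first node of $P$.

Indeed, removing the last edge of this prefix leaves span at most $\lambda$. Finally, let
$$I_r(s,t)=\{v:\ d(s,v)\le r,\ d(v,t)\le r\}.$$
A $\lambda$-tight path from $s$ to $t$ lies inside $I_{3\lambda}(s,t)$.

We first treat tight paths for which this set is small. We will split a topological order in two and cut both halves recursively. A path is then stopped by two obstacles in succession, one in each half. This is less likely to happen quickly than meeting a single obstacle. The next lemma shows that a rare increase of the cutting rate makes up the difference.

Let $U$ be uniform in $(0,1)$, and define
$$
Y=\begin{cases}1 & \text{if } U>4/729,\\ 243 & \text{if } 1/6750<U\le 4/729,\\ 1.6/U & \text{if } U\le 1/6750.\end{cases}
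$$
Since $10800^{1/5}<6.41$, we have
$$
\mathbb E\,Y^{1/5}=1+\frac{8}{729}+\frac{\frac54\cdot 10800^{1/5}-3}{6750}<1.011717<2^{0.01681}.\tag{1}
$$

**Lemma 3** *Let $r_0,r_1$ be positive, bounded, piecewise continuous functions on $[a,b]$. Put $r=(r_0^{-1/4}+r_1^{-1/4})^{-4}$ and $\sigma=\int_a^b r$. Draw $Y$, and let a particle move from $a$ to $b$, starting in state 0. It switches to state 1 at rate $Yr_0$, and in state 1 it dies at rate $Yr_1$. Then it reaches $b$ alive with probability at most $e^{-\sigma}$.*

**Proof.** Assume $\sigma>0$. Let $g(z)=54z^2$ for $z\le 1/108$, and $g(z)=z-1/216$ for larger $z$. We first show that with $Y=1$ the survival probability is at most $e^{-g(\sigma)}$.

Let $A$ be the probability of being alive, and $\pi$ the probability of state 1 given that the particle is alive, both as functions of the position. Then $(-\ln A)'=\pi r_1$ and $\pi'/(1-\pi)=r_0-\pi r_1$. For a continuous function $v:[0,1]\to[0,1]$, put $\Phi(\pi)=\int_0^\pi \frac{v(z)}{1-z}dz$. Writing $v$ for $v(\pi)$, we get
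$$
(-\ln A+\Phi(\pi))'=v\,r_0+\pi(1-v)\,r_1\ \ge\ \Big(v^{1/5}+\big(\pi(1-v)\big)^{1/5}\Big)^5 r,\tag{2}
$$
where the last step is Hölder's inequality with exponents $5$ and $5/4$.

The function $z(t)=(1-t)^5/(1-t^5)$ decreases from 1 to 0 on $[0,1]$. Define $v_1$ by $v_1(z(t))=t^5$, so that $v_1(z)^{1/5}+(z(1-v_1(z)))^{1/5}=1$. Put $u=t(1-t)\le 1/4$. We have $1-t^5-(1-t)^5=5u(1-u)$ and $-\ln(1-z)\le z/(1-z)$. By Fubini's theorem and the symmetry $t\leftrightarrow 1-t$,
$$
\int_0^1\frac{v_1(z)}{1-z}dz=\int_0^1 -5t^4\ln(1-z(t))\,dt\le\int_0^1\frac{(1-t)u^3}{1-u}dt\le\frac12\int_0^1\Big(u^3+\frac43u^4\Big)dt=\frac1{216}.
$$
For $0<\kappa\le1$, take $v(\pi)=\kappa v_1(\pi/\kappa)$ if $\pi\le\kappa$, and $v(\pi)=0$ otherwise. The right side of (2) is then at least $\kappa r$, and $\Phi\le\kappa^2/216$. Hence $-\ln A(b)\ge\kappa\sigma-\kappa^2/216$. The choice $\kappa=\min\{1,108\sigma\}$ gives $-\ln A(b)\ge g(\sigma)$.

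For random $Y$ the survival probability is therefore at most
$$\mathbb E\,e^{-g(Y\sigma)}=e^{-g(\sigma)}(1-D),\qquad D=\mathbb E\big[1-e^{g(\sigma)-g(Y\sigma)}\big].$$
It suffices to show that $D\ge\sigma-g(\sigma)$. The variable in the definition of $D$ is nonnegative, and $g(Y\sigma)-g(\sigma)\ge(Y-1)\sigma-1/216$. Put $\tau=108\sigma$.

If $\tau\le0.01$, then the event $U\le1.6\sigma$ implies $Y\ge1/\sigma$. Hence $D\ge1.6\,\sigma(1-e^{-0.99})\ge\sigma$.

If $\tau\ge0.01$, we use the event $Y\ge243$, which gives
$$216D\ \ge\ \tfrac{32}{27}\big(1-e^{1/216-2.24\tau}\big).$$
The right side is concave and increasing. At $\tau=0.01,\ \frac14,\ \frac58,\ \frac78$ it exceeds $0.0208,\ 0.505,\ 0.891,\ 1.017$ respectively. For $\tau\ge 0.01$ it is therefore at least
$$\min\{2\tau,\ \tau+\tfrac14,\ \tfrac\tau2+\tfrac9{16},\ 1\}.$$
These four lines are tangents of $2\tau-\tau^2$. Since $216(\sigma-g(\sigma))$ equals $2\tau-\tau^2$ for $\tau\le1$ and equals $1$ for $\tau\geq 1$, we are done. ∎

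To order the nodes of a graph with cycles we use the following result [BNW22, Lemma 1.2]. Given nonnegative integer lengths and a positive integer $\delta$, one can sample in polynomial time an edge set $F$ with two properties. Any two nodes $u,v$ in the same strongly connected component of $G-F$ satisfy $d(u,v)\le\delta$, and $\Pr[e\in F]=O(x(e)\log^2n/\delta+n^{-10})$ for every edge $e$.

**Lemma 4** *Let $x$ be integral, $0<\lambda\le n$ and $M\ge1$. In polynomial time one can sample a set of load $\tilde O(M^{4/5}n^{0.01681+1/h})/\lambda$ that, with high probability, meets every $\lambda$-tight path whose ends $s,t$ satisfy $|I_{3\lambda}(s,t)|\le M$.*

**Proof.** *The hierarchy.* For $i=1,\dots,h$, apply the cited result to the lengths $2x$ with $\delta_i=\lceil n^{1-i/h}\rceil$. Let $F_i$ be the union of the first $i$ sets obtained. If $F_h$ contains an edge of length zero, which has probability $O(n^{-8})$, return the empty set. An edge of positive length lies in $F_i$ with probability $\tilde O(x(e)/\delta_i)$.

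The *clusters of level $i$* are the strongly connected components of $G-F_i$. Distances within such a cluster are at most $\delta_i/2$. In particular they are zero at level $h$. The *children* of a cluster of level $i$ are the clusters of level $i+1$ inside it. The children of $V$ are the clusters of level 1.

List the children of each $Z$ in topological order. Build a binary tree on this list in which a child $Z'$ has depth at most $\log_2(|Z|/|Z'|)+2$. To do so, lay out the children as consecutive subintervals of $[0,1]$ with lengths $|Z'|/|Z|$, and split by the binary digits of their midpoints [GM59]. We call the internal vertices of these trees *lists*, and identify a list with the set of nodes in its clusters. Each node of $G$ lies in at most $\log_2n+2h$ lists.

*The procedure.* For a list or cluster $J$ and a budget $\beta>0$, the call $\mathrm{Cut}(J,\beta)$ does the following, with fresh randomness at each step.

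1. If $J$ is a list with first part $J_0$ and second part $J_1$, draw $Y$. Call $\mathrm{Cut}(J_0,Y\beta)$ and $\mathrm{Cut}(J_1,Y\beta)$.
2. If $J$ is a cluster of level $i$, draw $\xi$ uniformly from $[0,1]$. Delete every edge $e$ with tail in $J$ and $\xi<\beta(3x(e))^5$. If $i<h$, then with probability $q=\min\{1,\beta(3\delta_i)^5\}$ also *open* $J$. This means deleting the edges of $F_{i+1}$ inside $J$, and calling $\mathrm{Cut}$ on the root of the tree of children of $J$ with budget $2\beta/q$.

We delete $F_1$, and call $\mathrm{Cut}$ on the root of the tree of children of $V$ with budget
$$\beta_0=10N^4\lambda^{-5}\ln n,\qquad\text{where } N=h+hM\ln(n+1).$$

*The load.* Condition on the hierarchy, and give budget 0 to a cluster that is never called. Passing through a list multiplies the expected fifth root of the budget by $\mathbb E\,Y^{1/5}$. Passing through a cluster multiplies it by at most $2^{1/5}$, since $q(2/q)^{1/5}\le 2^{1/5}$. By (1), the budget $\beta$ of every cluster satisfies
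$$\mathbb E\,\beta^{1/5}\le L,\qquad\text{for some fixed } L=O(n^{0.01681}\beta_0^{1/5})=\tilde O(M^{4/5}n^{0.01681})/\lambda .$$
We have $\min\{1,z\}\le z^{1/5}$. So the variable $\xi$ of a given cluster deletes $e$ with probability at most $3Lx(e)$, and a given cluster of level $i$ is opened with probability at most $3L\delta_i$. Averaging over the hierarchy, the openings at level $i$ have load $\tilde O(L\delta_i/\delta_{i+1})=\tilde O(Ln^{1/h})$. Deleting $F_1$ has load $\tilde O(n^{1/h})/n$. Summing over the $h$ levels gives the stated bound.

*Correctness.* Fix the hierarchy and a pair $s,t$ with $|I_{3\lambda}(s,t)|\le M$. Put $f(v)=d(s,v)$ and $S=\{v\in I_{3\lambda}(s,t):f(v)\le\lambda\}$. For a cluster $Z$ of level $i$ that meets $S$, let $f_Z=\min_{Z\cap S}f$, and define on $[0,\lambda]$
$$w^Z(\rho)=n^{-2}+\begin{cases}1/(\rho-f_Z+\delta_i)&\text{if }\rho\ge f_Z,\\ 0&\text{otherwise.}\end{cases}$$
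For every other cluster put $w^Z=n^{-2}$. Let $w_J$ be the sum of $w^Z$ over all clusters at or below $J$ in the hierarchy. At most $hM$ of the at most $hn$ clusters meet $S$, so $\int_0^\lambda w_J\le N$.

Call a path *admissible for $J$* if the tails of all its edges lie in $J\cap S$. If $J$ is a list of clusters of level $i$, we also require that the path use no edge of $F_i$ inside $J$; these edges are deleted before $J$ is called. Consider the admissible paths that survive $\mathrm{Cut}(J,\beta)$ and start at a node with $f\le a$. Let $R_J(a)$ be the maximum of $a$ and the values of $f$ at their last nodes. We claim that for all $\beta>0$ and $0\le a\le b\le\lambda$,
$$
\Pr[R_J(a)>b]\le e^{-\sigma},\qquad\text{where }\sigma=\beta\int_a^b w_J^{-4}.\tag{3}
$$
We prove this from the bottom of the hierarchy upwards.

Let $J$ be a list. On an admissible path, the tails in $J_0$ precede the tails in $J_1$. Hence $R_J(a)>b$ requires that $R_{J_0}(a)>b$ or $R_{J_1}(R_{J_0}(a))>b$. Put $r_j=\beta w_{J_j}^{-4}$ and condition on $Y$. The two calls are then independent. By induction, $\min\{R_{J_0}(a),b\}$ is stochastically dominated by the position at which the particle of Lemma 3 switches (taken to be $b$ if it never does). Given $R_{J_0}(a)=\rho\le b$, the second call gets beyond $b$ with probability at most $\exp(-\int_\rho^bYr_1)$, and this bound increases with $\rho$. So $\Pr[R_J(a)>b]$ is at most the survival probability of the particle. As $w_J=w_{J_0}+w_{J_1}$, the function $r$ of Lemma 3 equals $\beta w_J^{-4}$, and (3) follows.

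Let $J$ be a cluster of level $i$. If $J$ misses $S$ or $a<f_J$, then $R_J(a)=a$. Otherwise
$$\sigma\le\beta(b-f_J+\delta_i)^5/5 .$$
There are two cases.

- Suppose $b\ge f_J+2\delta_i$ or $i=h$. Then the last edge of an admissible path that gets beyond $b$ has length at least $(b-f_J+\delta_i)/3$. In the first case this holds because $f\le f_J+\delta_i$ on $J$. In the second it holds because $f=f_J$ on $J$ and positive lengths are at least $1=\delta_h$. All such edges are deleted when $\xi<\sigma$, which gives (3).
- Suppose $b<f_J+2\delta_i$ and $i<h$. By induction, the probability in (3) is at most $1-q+qe^{-2\sigma/q}$. For $q=1$ this is at most $e^{-\sigma}$. For $q<1$ we have $\sigma\le q/5$. Since $1-e^{-2z}\ge z$ for $0\le z\le1/2$, the probability is at most $1-\sigma\le e^{-\sigma}$.

This proves (3). For the initial call, Jensen's inequality gives $\int_0^\lambda w_J^{-4}\ge\lambda^5/N^4$, so $\Pr[R_J(0)>\lambda]\le n^{-10}$. A surviving $\lambda$-tight path from $s$ to $t$ has an admissible prefix showing that $R_J(0)>\lambda$. A union bound over the pairs $s,t$ finishes the proof. ∎

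We now turn to paths with many nodes between their ends. Here we use the induction hypothesis, in a local form.

**Lemma 5** *Assume Lemma 2 for graphs with at most $m$ nodes. Let $\mu>0$ and $H\subseteq V$. Suppose that each $v\in H$ has at most $m$ nodes $u\in H$ with $d(u,v)\le\mu$. Then one can sample a set of edges of $G[H]$, of load $\tilde O(Km^\theta)/\mu$, that with probability at least $1-n^{-10}$ meets every path in $G[H]$ whose ends are at distance greater than $\mu$.*

**Proof.** Put $b=\lceil\log_2n\rceil$, $\varepsilon=\mu/(4b)$ and $N_r(v)=\{q\in H:d(v,q)\le r\}$. Delete the edges of $G[H]$ longer than $\varepsilon$. For each $j=0,\dots,b-1$, repeat the following $13b$ times. Order $H$ at random, and label each $v\in H$ by the first node of $N_{(4j+2)\varepsilon}(v)$. At most $m$ nodes receive the same label. Apply Lemma 2, with threshold $\varepsilon$, to the subgraph induced by each label. The total load is $O(b^2Km^\theta/\varepsilon)$.

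Consider a path as in the statement that has no edge longer than $\varepsilon$. By $(*)$ it begins with $b$ consecutive pieces whose spans lie in $(\varepsilon,2\varepsilon]$. Call their endpoints $v_b,v_{b-1},\dots,v_0$, in this order. Every node $v$ on the piece from $v_{j+1}$ to $v_j$ satisfies
$$N_{4j\varepsilon}(v_j)\subseteq N_{(4j+2)\varepsilon}(v)\subseteq N_{(4j+4)\varepsilon}(v_{j+1}).$$
These sets have between $1$ and $2^b$ elements. So for some $j$, the third set is at most twice as large as the first.

With probability at least $1/2$, the first node of the third set belongs to the first set. In that case the whole piece receives one label. The piece is then cut, because its span exceeds $\varepsilon$ and distances in a subgraph are at least those in $G$. The event depends only on the triple $(j,v_j,v_{j+1})$. The probability that it fails in all repetitions for some such triple is at most $bn^2\cdot2^{-13b}\le n^{-10}$. ∎

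For parameters $\lambda$ and $M$, put $M'=2Mn^{1/h}$ and
$$V_p=\{v:\ d(p,v)\le5\lambda,\ |I_{6\lambda}(p,v)|\le M'\}.$$
An *escape from $p$* is a path inside $V_p$ that starts at a node with $d(p,\cdot)\le3\lambda$ and ends at a node with $d(p,\cdot)>4\lambda$.

**Lemma 6** *Let $n$ be sufficiently large, and assume Lemma 2 for graphs with fewer than $n$ nodes. Let $\lambda>0$ and $n^{0.3826}\le M\le n$. Let $\Pi$ contain each node independently with probability $(10\ln n)/M$. Together with $\Pi$ one can sample a set of load $\tilde O(Kn^{0.322941})/\lambda$ that, with high probability, meets every escape from every node of $\Pi$.*

**Proof.** If $M>n^{0.7}$, delete the edges leaving a ball of uniform radius in $[3\lambda,4\lambda)$ around each $p\in\Pi$. This has load $\tilde O(n^{0.3})/\lambda$. Otherwise let
$$T=\Big\lceil\big(n/M^{1+\theta}\big)^{1/(2-\theta)}\Big\rceil .$$
The quantity being rounded lies between $1$ and $n^{0.3}$. We proceed in three steps, of which only the last uses $\Pi$.

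*Step 1: classes.* Delete all edges longer than $\lambda/(8T)$. Choose $T$ nodes independently and uniformly. Around each, take a ball of uniform radius in $[5\lambda,6\lambda)$ and delete the edges leaving it. The load is $O(T)/\lambda$. Two nodes are in the same *class* if they lie in the same balls. A surviving path never leaves a ball. So it visits at most $T+1\le 2T$ classes, each in one contiguous stretch.

Let $B(v)$ be the set of nodes $u$ in the class of $v$ with $d(u,v)\le3\lambda$. We say that $p$ *owns* $v$ if at least half of the nodes $u\in B(v)$ satisfy $d(p,u)\le6\lambda$.

Put $\Delta=(10n\ln n)/T$. If one of the $T$ chosen nodes $p$ has $d(p,v)\le5\lambda$ and $d(p,u)>6\lambda$, then $u$ and $v$ are in different classes. Hence, with high probability, every two nodes $u,v$ of one class admit at most $\Delta$ nodes $p\in V$ with these two properties. Averaging over $u\in B(v)$ gives, for every $v$,
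$$
\big|\{p:\ d(p,v)\le5\lambda,\ p\text{ does not own }v\}\big|\le2\Delta.\tag{4}
$$
If (4) fails for some $v$, we stop.

*Step 2: cuts inside classes.* For each class $Z$ and each power of two $m<4M'$, let $H_{Z,m}$ be the set of $v\in Z$ that have at most $m$ nodes $u\in Z$ with $d(u,v)\le\lambda$. Apply Lemma 5 to $H_{Z,m}$ with
$$\mu_m=\frac{\lambda}{32}\cdot\frac{m^\theta}{T^{1-\theta}M'^{\,\theta}}\le\lambda .$$
This is allowed, since $m\le n^{0.71}$. The classes are disjoint, so the load is $\tilde O(KT^{1-\theta}M'^{\,\theta})/\lambda$. With high probability all these applications succeed, and we assume that they do.

Let $x_p(e)=0$ if $p$ owns the tail of $e$, and $x_p(e)=x(e)$ otherwise. We claim that every escape from $p$ that survives Steps 1 and 2 has $x_p$-length greater than $\lambda/2$.

The ends of an escape are at distance greater than $\lambda$. By $(*)$ it contains a $\lambda$-tight subpath $Q$, with last node $t\in V_p$, say. Put $a_Z=|Z\cap I_{6\lambda}(p,t)|$, so that $\sum_Za_Z\le M'$. Consider a class $Z$ in which $Q$ has a node owned by $p$, and let $v$ be the last such node. Every $u\in B(v)$ has $d(u,t)\le5\lambda$. So at least half of $B(v)$ lies in $I_{6\lambda}(p,t)$, and $|B(v)|\le2a_Z$.

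Choose the power of two $m$ with $2a_Z\le m<4a_Z$. Let $v'\in Z$ be $v$ or an earlier node of $Q$. As $d(v',v)\le2\lambda$, every $u\in Z$ with $d(u,v')\le\lambda$ belongs to $B(v)$. Thus the stretch of $Q$ from its first node in $Z$ up to $v$ lies in $H_{Z,m}$. By Step 2, its ends are at distance at most $\mu_m$.

There are at most $2T$ such stretches. By concavity, their end-to-end distances add up to at most
$$\frac{\lambda}{32}\cdot\frac{(2T)^{1-\theta}(4M')^\theta}{T^{1-\theta}M'^{\,\theta}}\le\frac\lambda8 .$$
The edges that immediately follow the stretches have total length at most $2T\cdot\lambda/(8T)=\lambda/4$. Every other edge of $Q$ has a tail that $p$ does not own. The triangle inequality gives $\lambda<\lambda/8+\lambda/4+x_p(Q)$, which proves the claim.

*Step 3: one level cut for each $p\in\Pi$.* Take the graph left by Steps 1 and 2, restrict it to $V_p$, and give it the lengths $x_p$. In this graph, delete the edges that leave the ball of uniform radius in $[0,\lambda/2)$ around the set $\{u\in V_p:d(p,u)\le3\lambda\}$. By the claim, this meets every remaining escape from $p$. An edge $e$ is deleted with probability at most $2x_p(e)/\lambda$, and only if its tail lies in $V_p$. By (4), the load of this step is at most
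$$2\Delta\cdot\frac{10\ln n}{M}\cdot\frac2\lambda=\tilde O\Big(\frac{n}{TM}\Big)\Big/\lambda .$$

By the choice of $T$, both $T^{1-\theta}M^\theta$ and $n/(TM)$ are at most a constant times
$$\big(n^{1-\theta}/M^{1-2\theta}\big)^{1/(2-\theta)}\le n^{(0.67705-0.3541\cdot0.3826)/1.67705}\le n^{0.322931}.$$
Replacing $M$ by $M'$ in Step 2 costs a further factor $O(n^{1/h})$. ∎

We can now combine the two methods.

**Proof of Lemma 2.** Let $n_0$ be a sufficiently large constant and $K=n_0$. For $n\le n_0$, delete all edges longer than $\lambda/n$.

For $n>n_0$, replace $x(e)$ by $\lfloor 2n\,x(e)/\lambda\rfloor$. A pair at new distance at most $n$ has old distance at most $\lambda$. So we may assume that $x$ is integral and the threshold is $n$, provided that we achieve load $Kn^\theta/(2n)$.

Put $\lambda_i=n/10^i$ for $i=0,\dots,h$, and $M_0=n^{0.3826}$. We delete three kinds of edges:

- all edges longer than $\lambda_h$;
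- the set of Lemma 4 for $\lambda_i$ and $M_0$, for every $i$;
- the set of Lemma 6 for $\lambda_i$ and $M$, for every $i\ge1$ and every $M=2^jM_0\le n$ with $j\geq 0$.

With high probability, the sample $\Pi$ of a given application of Lemma 6 meets every set $I_{3\lambda_i}(s,t)$ with at least $M$ nodes. There are $O(\log n)$ applications in all. So with probability $1-O(n^{-7})$ this holds for each of them, and the conclusions of Lemmas 4 and 6 hold every time. We show that in this event no surviving path has its ends at distance greater than $n$.

Suppose that one does. By $(*)$ we find nested subpaths $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_h$, where $Q_i$ is a $\lambda_i$-tight path from $u_i$ to $v_i$, and $d(u_{i-1},u_i)\le\lambda_i$. Put $S_i=I_{3\lambda_i}(u_i,v_i)$. By Lemma 4, every $S_i$ has more than $M_0$ nodes. Since $|S_0|\le n$, there is an $i\ge1$ with $|S_{i-1}|\le n^{1/h}|S_i|$.

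Let $\lambda=\lambda_i$, and choose $M=2^jM_0$ with $M\le|S_i|<2M$. Then $|S_{i-1}|\le M'$, and the corresponding sample $\Pi$ contains some $p\in S_i$. We have
$$d(p,v_i)\le3\lambda,\qquad d(u_{i-1},p)\le4\lambda,\qquad d(p,v_{i-1})>10\lambda-4\lambda=6\lambda .$$
Follow $Q_{i-1}$ from $v_i$ to the first node with $d(p,\cdot)>4\lambda$. Every node $v$ on this subpath has $d(p,v)\le5\lambda$. Moreover, every $u\in I_{6\lambda}(p,v)$ satisfies $d(u_{i-1},u)\le10\lambda$ and $d(u,v_{i-1})\le 6\lambda+20\lambda$. Hence $I_{6\lambda}(p,v)\subseteq S_{i-1}$, and $v\in V_p$. The subpath is thus a surviving escape from $p$, contrary to Lemma 6.

As a last step we test whether some pair at distance greater than $n$ is still connected. If so, we delete all edges of positive length. This makes the output correct in every case, and adds $O(n^{-7})$ to the load.

The exponent in Lemma 4 is $\frac45\cdot0.3826+0.01681+0.00001=0.3229$. The total load is therefore $\tilde O(Kn^{0.322941})/n$. The hidden factors do not depend on $K$, so this is at most $Kn^\theta/(2n)$ if $n_0$ is large enough.

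Apart from polynomial work, the algorithm makes $\tilde O(n)$ recursive calls on graphs with at most $n^{0.71}$ nodes. Its running time is therefore polynomial. ∎

It remains to pass from Lemma 2 to a sparse cut. Following [HR06], we define for a length assignment $x$
$$W(x)=\sum_ec(e)x(e),\qquad S_\Sigma(x)=\sum_i\mathrm{dem}(i)\,d(s_i,t_i),\qquad S_{\max}(x)=\sum_i\mathrm{dem}(i)\min_{P\in P_i}\max_{e\in P}x(e).$$

**Lemma 7** *Given $x$, one can sample in polynomial time a length assignment $\ell$ that always satisfies $S_{\max}(\ell)\ge S_\Sigma(x)$, and for which $\mathbb E\,W(\ell)=O(n^\theta\log n)\cdot W(x)$.*

**Proof.** For each pair with $d(s_i,t_i)>0$, take the integer power of two $\lambda$ with $\lambda<d(s_i,t_i)\le2\lambda$. For each value $\lambda$ that occurs, set all lengths below $\lambda/(2n)$ to zero and apply Lemma 2 with threshold $\lambda/2$. The resulting set $X_\lambda$ separates every pair whose original distance exceeds $\lambda$.

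Let $\ell(e)$ be the largest $2\lambda$ with $e\in X_\lambda$, or zero if there is none. Every $s_i$-$t_i$ path then has an edge with $\ell(e)\ge d(s_i,t_i)$.

The values $\lambda\le x(e)$ contribute $O(x(e))$ to $\mathbb E\,\ell(e)$. The values $\lambda>2n\,x(e)$ contribute nothing. Each of the remaining $O(\log n)$ values contributes $O(n^\theta x(e))$. ∎

The last ingredient is Lemma 3 of [HR06]. We include a short proof.

**Lemma 8** *If $S_{\max}(\ell)>0$, one can find in polynomial time a cut of sparsity at most $W(\ell)/S_{\max}(\ell)$.*

**Proof.** Let $C_r=\{e:\ell(e)>r\}$. Then $W(\ell)=\int_0^\infty c(C_r)\,dr$ and $S_{\max}(\ell)=\int_0^\infty\mathrm{dem}(C_r)\,dr$. So one of the at most $|E|$ nonempty sets $C_r$ has the required sparsity. ∎

**Proof of Theorem 1.** Let $x$ be an optimal solution of LP 2, so that $W(x)=\phi$ and $S_\Sigma(x)\ge1$. Sample $\ell$ as in Lemma 7 until $W(\ell)$ is at most twice the bound on its expectation. By Markov's inequality, the expected number of trials is at most two. Lemma 8 then gives a cut of sparsity $O(n^\theta\log n)\cdot\phi=O(n^{0.323})\cdot\phi$. ∎

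The result for Minimum Multicut follows directly from Lemma 2. Take lengths $x$ of minimum weight $W(x)$ subject to $d(s_i,t_i)\ge1$ for all $i$; this weight equals the value of the maximum multiflow. With $\lambda=1/2$, the set $X$ separates every pair and has expected capacity $O(n^{0.323})\cdot W(x)$.
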